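# Nearly sharp bounds on the number of Newton systems for second-order cone linear complementarity problems and $\ell_p$ regression

Claude

*Autonomous unpublished manuscript*

**Abstract** We study monotone linear complementarity problems over a product of $r$ second-order cones. The solution and its slack are assumed to have norm at most one in the spectral norms of orders $1+\sigma$ and $1+1/\sigma$, which belong to the lower order penalty with power $\sigma\in[0,1]$. For $k\le c\sqrt r$, no deterministic method that solves $k$ linear systems with matrices $A+H$, where $H$ is symmetric positive semidefinite, can guarantee an energy error below a constant multiple of

$$\frac1k\min\Big\{\frac rk,\ \frac{r^2}{k^4}\Big\}^{\frac{1-\sigma}{2(1+\sigma)}}.$$

An approximate lower order penalty approach attains this order with $O(k\log r)$ systems, and with $O(k/\sigma)$ systems when $k\le r^{1/3}$ and $\sigma>0$. For deterministic methods based on weighted least squares, we also prove that the known exponent $|p-2|/(2p+|p-2|)$ for $\ell_p$ regression is optimal. In the same model, $\ell_\infty$ regression in $\mathbb R^n$ with relative accuracy $\epsilon\in[Cn^{-1/2},1/2]$ has complexity $(n/\epsilon)^{1/3}$ up to logarithmic factors. This improves the upper bound $n^{1/3}\epsilon^{-2/3}$.

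**Keywords** Second-order cone · Linear complementarity problem · Lower order penalty approach · Oracle complexity · $\ell_p$ regression

**Mathematics Subject Classification** 90C25 · 90C33 · 90C60

## 1 Introduction

The subject of this paper is the cost of solving the second-order cone linear complementarity problem (SOCLCP)

$$x\in\mathcal K,\qquad y=Ax-b\in\mathcal K,\qquad x^Ty=0. \tag{1}$$

Here $\mathcal K=\mathcal K^{n_1}\times\cdots\times\mathcal K^{n_r}\subset\mathbb R^n$ with $r\ge2$, and $\mathcal K^{n_i}=\{(t,\xi)\in\mathbb R\times\mathbb R^{n_i-1}\mid\|\xi\|\le t\}$. The matrix $A$ is monotone, that is, $d^TAd\ge0$ for all $d$. It need not be symmetric.

Interior-point methods reduce the complementarity gap by a constant factor with $O(\sqrt r)$ linear systems [12]. A polynomial bound was recently obtained for a smoothing Newton method in symmetric cone programming [9]. Power penalty methods were introduced for linear complementarity problems by Wang and Yang [20] and carried over to a single second-order cone in [14]. Hao, Nguyen and Chen [13] treat (1) by the approximate lower order penalty equations

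$$Ax-\alpha\,\Phi^-(\mu,x)^\sigma=b,\qquad 0<\sigma\le1, \tag{2}$$

where $\Phi^-(\mu,x)$ smooths the projection $[x]_-$ of $-x$ onto $\mathcal K$. For positive definite $A$ and sufficiently small $\mu$ they give the error estimate $O(\alpha^{-1/\sigma})$, and they compare smoothing functions numerically.

That estimate concerns exact solutions of (2), so it does not measure work. We ask how much accuracy can be obtained from $k$ Newton systems, over all choices of smoothing function, parameters and algorithm.

**Definition 1.1** A *Newton-type method* is a deterministic algorithm that is given $\mathcal K$ and $b$ and accesses $A$ only through queries. A query returns either a product $Ad$ or the solution of a nonsingular system $(A+H)d=\hat b$. The vectors and the symmetric positive semidefinite matrix $H$ are chosen adaptively. Other computations are not counted.

This covers Newton's method for (2) wherever the penalty term is differentiable. It also covers interior-point methods with Nesterov–Todd scaling and Douglas–Rachford splitting.

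For $\sigma\in[0,1]$, with $p=\infty$ when $\sigma=0$, put

$$q=1+\sigma,\qquad p=1+\frac1\sigma,\qquad \delta=\frac1q-\frac12=\frac12-\frac1p=\frac{1-\sigma}{2(1+\sigma)} .$$

The unsmoothed penalty term in (2) is the gradient of $\frac\alpha q\|[x]_-\|_q^q$, with the spectral norm defined in Sect. 2. We therefore measure $x$ in this norm and $y$ in the dual norm. Known bounds on a solution can be scaled to one.

**Assumption 1.1** Problem (1) has a solution $(x^*,y^*)$ with $\|x^*\|_q\le1$ and $\|y^*\|_p\le1$.

Under this assumption, the answer to our question is the function

$$\varepsilon(r,k)=\frac1k\min\Big\{\frac rk,\ \frac{r^2}{k^4}\Big\}^{\delta}. \tag{3}$$

- For $k\le\sqrt r$, an approximate lower order penalty approach reduces the energy error $(x-x^*)^TA(x-x^*)$, the infeasibility and the gap to $O(\varepsilon(r,k))$. It uses $O(k\log r)$ systems, and $O(k/\sigma)$ systems if $k\le r^{1/3}$ and $\sigma>0$ (Theorem 4.1).
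- For $k\le c\sqrt r$, every Newton-type method with $k$ queries has energy error $\Omega(\varepsilon(r,k))$ on some problem with positive definite $A$ (Theorem 5.1).

Thus, for $\sigma<1$, the optimal rate changes near $k=r^{1/3}$. For fixed $\sigma\in(0,1)$ and a fixed tolerance, the optimal number of systems has exact order $r^{(1-\sigma)/(3+\sigma)}$. For the power $\sigma=1/2$ preferred in [13], this is $r^{1/7}$.

The results also apply to $\ell_p$ regression, that is, minimizing $\|x\|_p$ over an affine subspace of $\mathbb R^n$. The known numbers of weighted least squares problems, up to logarithms and factors depending on $p$, are as follows. For $1<p<\infty$, Bubeck et al. [3] use $n^{|1/2-1/p|}$ and Adil et al. [1] use $n^{|p-2|/(2p+|p-2|)}$. For $p\in\{1,\infty\}$ and constant accuracy, $n^{1/3}$ suffice [6,7]. For $p=\infty$ and accuracy $\epsilon$, the best bounds known to us are $n^{1/3}\epsilon^{-2/3}$ [4] (see also [10]) and the interior-point bound $\sqrt n$. Versions that depend on the dimension of the subspace appear in [16].

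Theorem 5.2 shows that the exponents of [1,6,7] cannot be improved by deterministic methods, even with dense weights. It also lowers $\epsilon^{-2/3}$ to $\epsilon^{-1/3}$ and proves this optimal for $\epsilon\ge Cn^{-1/2}$. The lower bound in [4] concerns a ball optimization oracle and does not apply to linear systems.

Several ingredients have earlier sources. We smooth a maximum by a convex regularizer as Nesterov does [19]. Our basic step resembles averaged Douglas–Rachford splitting [15], with a matrix that changes at every step. Large penalties on a few exceptional components are used in [1,7], and weighted barriers in [17]. The lower bound is a resisting oracle argument [18]. It uses the leverage score reweighting of Cohen et al. [8], and freezing and vertex rounding as in discrepancy theory [2].

Section 2 collects preliminary results. Section 3 constructs the penalty functions and their Newton matrices, and Sect. 4 gives the algorithm and its convergence analysis. Section 5 proves the lower bounds and treats regression. Section 6 concludes.

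We write $x\succeq y$ for $x-y\in\mathcal K$ and $x\succ y$ for $x-y\in\operatorname{int}\mathcal K$. The same symbols denote the semidefinite order on matrices. The Euclidean norm is $\|\cdot\|$, and $\|d\|_H^2=d^THd$. The letters $c,C$ denote positive absolute constants, and $\Lambda=\ln(2r)$. For differentiable $f$ we put $D_f(w',w)=f(w')-f(w)-\nabla f(w)^T(w'-w)$.

## 2 Preliminary results

On a single block, the Jordan product is $(t,\xi)\circ(t',\xi')=(tt'+\xi^T\xi',\,t\xi'+t'\xi)$, with identity $e=(1,0)$. Let $L_x$ be the matrix of $y\mapsto x\circ y$. The spectral decomposition of $x=(t,\xi)$ is

$$x=\lambda_1c_1+\lambda_2c_2,\qquad \lambda_j=t+(-1)^j\|\xi\|,\qquad c_j=\tfrac12\big(1,(-1)^j\xi/\|\xi\|\big),$$

with any unit vector in place of $\xi/\|\xi\|$ if $\xi=0$. If $n_i=1$, take $\lambda_1=\lambda_2=x$ and $c_1=c_2=1/2$. A scalar function acts by $\varphi(x)=\varphi(\lambda_1)c_1+\varphi(\lambda_2)c_2$.

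On $\mathbb R^n$ these operations act blockwise, and $x_i$ denotes the $i$th block. The spectral norm is

$$\|x\|_s=(e^T|x|^s)^{1/s}=\Big(\tfrac12\sum_{i,j}|\lambda_j(x_i)|^s\Big)^{1/s},\qquad \|x\|_\infty=\max_{i,j}|\lambda_j(x_i)|.$$

It is the Euclidean norm for $s=2$, and the usual $\ell_s$-norm if all $n_i=1$. The following facts are standard [5,11].

**Proposition 2.1** *On a single block the following hold.*

(a) *$L_x$ is symmetric, with eigenvalues $\lambda_j$ on $c_j$ and $(\lambda_1+\lambda_2)/2$ on the orthogonal complement. The gradient of $e^T\varphi(x)$ is $\varphi'(x)$. For $\varphi\in C^2$, its Hessian has the eigenvalues $\varphi''(\lambda_j)$ and the divided difference of $\varphi'$ at $\lambda_1,\lambda_2$ on the same subspaces.*

(b) *If $x\preceq y$, then $\lambda_j(x)\le\lambda_j(y)$ and $L_x\preceq L_y$. If also $x\succ0$, then $x^t\preceq y^t$ for $0\le t\le1$. The map $x\mapsto x^{-1}$ is convex with respect to $\preceq$ on $x\succ0$.*

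(c) *For $a\succ0$ and $x\succeq0$, there are relative spectral values $0\le\gamma_1\le\gamma_2$ of $x$ with respect to $a$. They are the best constants in $\gamma_1a\preceq x\preceq\gamma_2a$. They satisfy $x^Ta^{-1}=(\gamma_1+\gamma_2)/2$ and, if $x\succ0$, $e^T\ln x-e^T\ln a=\frac12\ln(\gamma_1\gamma_2)$. In particular, $x\preceq2(x^Ta^{-1})a$.*

Let $v=\sum\lambda_jc_j$ and $v'=\sum\lambda_l'c_l'$. The numbers $\pi_{jl}=c_j^Tc_l'$ are nonnegative, with row and column sums $1/2$, and

$$\varphi(v)^T\psi(v')=\sum_{j,l}\pi_{jl}\varphi(\lambda_j)\psi(\lambda'_l). \tag{4}$$

This gives Hölder's inequality for spectral norms. As in Klein's trace inequality, it also transfers scalar inequalities to the cone.

**Lemma 2.1** *Let $0<\sigma\le1$. On a single block, let $D_0,D_1,D_2$ denote $D_f$ for $f(v)=-e^T\ln v$, $\sigma^{-1}e^Tv^q$ and $e^Tv^p$, respectively. For $s\succ0$ put $S=L_{s^{1-\sigma}}$.*

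(a) *If $0\preceq u,u'\preceq s$, then $\|u'-u\|^2_{S^{-1}}\le4D_1(u',u)$.*

(b) *If $v,v'\succeq0$, then $\|v'-v\|^p\le D_2(v',v)$.*

(c) *If $v,v'\succ0$, $\omega>0$ and $s=\omega v^{-1}$, then $\|v'-v\|_S^2\le2\omega D_0(v',v)+2D_2(v',v)$.*

**Proof** (a) By Proposition 2.1(a), the Hessian at $x\succ0$ is at least $\frac12L_{x^{1-\sigma}}^{-1}$. By Proposition 2.1(b), this is at least $\frac12S^{-1}$ when $x\preceq s$. Integrate along the segment. Boundary points follow by continuity.

(b), (c) By (4), $D_0$ and $D_2$ are the $\pi_{jl}$-averages of their scalar versions $d_0(\lambda_l',\lambda_j)$ and $d_2(\lambda'_l,\lambda_j)$. Also,

$$(v'-v)^TL_{\varphi(v)}(v'-v)=\sum\pi_{jl}\varphi(\lambda_j)(\lambda_l'-\lambda_j)^2 .$$

With $\beta=\max\{a,a'\}$, the elementary scalar bounds are

$$d_0(a',a)\ge\frac{(a'-a)^2}{2a\beta},\qquad d_2(a',a)\ge(a'-a)^2\beta^{p-2}.$$

The second bound and Jensen's inequality give (b). Since $(p-2)\sigma=1-\sigma$,

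$$\frac{\omega}{a\beta}+\beta^{p-2}\ge\Big(\frac\omega{a\beta}\Big)^{1-\sigma}\beta^{(p-2)\sigma}=\Big(\frac\omega a\Big)^{1-\sigma},$$

which gives (c). □

For $y=Ax-b$ we use the computable error function

$$\mathcal E_\sigma(x,y)=x^Ty+2\|[x]_-\|_q+2\|[y]_-\|_p .$$

**Proposition 2.2** *Under Assumption 1.1,*

$$(x-x^*)^TA(x-x^*)+\|[x]_-\|_q+\|[y]_-\|_p\le\mathcal E_\sigma(x,y),\qquad |x^Ty|\le\mathcal E_\sigma(x,y).$$

**Proof** Both follow from

$$0\le(x-x^*)^T(y-y^*)=x^Ty-x^Ty^*-y^Tx^*\le x^Ty+\|[x]_-\|_q+\|[y]_-\|_p. \qquad □$$

## 3 Approximation of the error function with power

Until Theorem 4.1 we assume $1/\Lambda\le\sigma\le1$. Multiply $x$ by $r^{1/q}/2$ and $y$ by $r^{1/p}/2$. This multiplies $A$ and $b$ by known positive numbers, and we keep their names. For $z=(x,y)$ and $w=(u,v)$, write

$$Q(z)=x^Ty,\qquad [z,w]=x^Tv+u^Ty,\qquad |w|_H^2=\|u\|_H^2+\|v\|^2_{H^{-1}},$$

and put $\ell_z(w)=Q(z)-[z,w]$. Define

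$$\mathcal M=\{(x,Ax-b)\mid x\in\mathbb R^n\},\qquad \Omega=\{(u,v)\in\mathcal K\times\mathcal K\mid e^Tu^q\le r,\ e^Tv^p\le r\}.$$

Monotonicity means that $Q$ is convex on $\mathcal M$. By Hölder's inequality,

$$G(z):=\max_{w\in\Omega}\ell_z(w)=\frac r4\,\mathcal E_\sigma, \tag{5}$$

where $\mathcal E_\sigma$ is evaluated at the unscaled point. For a continuous convex $\Theta$ on $\Omega$, we approximate $G$ by the penalty function

$$V(z)=\max_{w\in\Omega}\{\ell_z(w)-\Theta(w)\}. \tag{6}$$

For $H\succ0$, the *Newton point* $\mathcal N(w,H)=(x,y)\in\mathcal M$ is given by

$$(A+H)x=b+v+Hu,\qquad y=v-H(x-u).$$

It costs one query. The inequality $a^Ta'\le\frac14\|Ha+a'\|_{H^{-1}}^2$ shows that $z'=\mathcal N(w,H)$ satisfies

$$\ell_{z'}(w')=Q(z'-w')-Q(w')\le\tfrac12|w'-w|_H^2-Q(w')\quad\text{for all }w'. \tag{7}$$

A *basic step* at $z\in\mathcal M$ takes a maximizer $w$ in (6), chooses $H$, and minimizes $V$ on the segment from $z$ to $\mathcal N(w,H)$.

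**Lemma 3.1** *Let $\Theta-\kappa f$ be convex, where $f$ is differentiable and $\kappa>0$. Suppose that $w$ and $H$ in a basic step satisfy*

$$\tfrac12|w'-w|_H^2\le V_0+Q(w')+\Theta(w')\quad\text{for all }w'\in\Omega\text{ with }D_f(w',w)\le m. \tag{8}$$

*Then the new point $z^+$ satisfies $V(z^+)\le\max\{V(z)-\kappa m,\ V_0\}$.*

**Proof** Put $z'=\mathcal N(w,H)$. Convexity of $Q$ on $\mathcal M$ and the minimax theorem give

$$V(z^+)\le\max_{w'\in\Omega}\big(\min\{\ell_z(w'),\ell_{z'}(w')\}-\Theta(w')\big).$$

The optimality of $w$ implies $\ell_z(w')-\Theta(w')\le V(z)-\kappa D_f(w',w)$. Use this if $D_f(w',w)>m$. Otherwise (7) and (8) give $\ell_{z'}(w')-\Theta(w')\le V_0$. □

Our first regularizer is

$$\Phi(w)=\sigma^{-1}e^Tu^q+e^Tv^p+\|v\|^2,\qquad 0\le\Phi\le3r/\sigma\ \text{ on }\Omega .$$

**Remark 3.1** For $\Theta=\kappa\Phi$, the component $v$ of the maximizer in (6) solves $p(\kappa+\kappa')v^{1/\sigma}+2\kappa v=[x]_-$, where $\kappa'\ge0$ is a multiplier. Hence $v$ is an approximate lower order penalty term. It behaves like $\alpha[x]_-^\sigma$ for large violations and is nearly linear for small ones.

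**Proposition 3.1** *Let $m\ge\sqrt r$. For every $w\in\Omega$ there is a diagonal $H\succ0$ such that $|w'-w|_H^2\le40m^{1+\delta}$ for all $w'\in\Omega$ with $D_\Phi(w',w)\le m$.*

**Proof** Suppose that $\lambda:=\lambda_2(u_i')>2\lambda_2(u_i)$. Then $\|u_i'-u_i\|^2\ge\lambda^2/8$, and Lemma 2.1(a) with $s=\lambda e$ gives $\lambda^q\le32m$. In all cases, therefore, $u_i,u_i'\preceq\beta_ie$ with

$$\beta_i=2\lambda_2(u_i)+(32m)^{1/q}.$$

Let $S$ have diagonal blocks $\beta_i^{1-\sigma}I$. Lemma 2.1(a) gives $\|u'-u\|^2_{S^{-1}}\le4m$.

Next, $\beta_i^{1-\sigma}\le2\lambda_2(u_i)^{2\delta q}+32m^{2\delta}$ and $\sum_i\lambda_2(u_i)^q\le2r$. We have $\|v'-v\|^2\le m$, and Lemma 2.1(b) gives $\sum_i\|v_i'-v_i\|^p\le m$. Since $2\delta+2/p=1$ and $r\le m^2$, Hölder's inequality yields

$$\|v'-v\|_S^2\le2(2r)^{2\delta}m^{1-2\delta}+32m^{1+2\delta}\le36m^{1+2\delta}.$$

Take $H=m^\delta S^{-1}$. □

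The second regularizer also exploits complementarity. For $0<\tau\le1/4$ define

$$\mathcal W_\tau=\{(u,v)\in\Omega\mid u\succ0,\ v\succeq\tau u^{-1}\},\qquad \chi_\tau(w)=\min_{\hat w\in\mathcal W_\tau}[\hat w,w].$$

The set $\mathcal W_\tau$ is compact and convex and contains $(e/2,e/2)$. The function $\chi_\tau$ is continuous and concave.

**Lemma 3.2** *For $w\in\Omega$ we have $\chi_\tau(w)\le2\tau r+\frac12Q(w)$.*

**Proof** Let $d=(u-v)/2$, and put

$$\hat u=\tfrac12\big(\sqrt{d^2+4\tau e}+d\big),\qquad \hat v=\tfrac12\big(\sqrt{d^2+4\tau e}-d\big).$$

This is the smoothing called $\phi_3$ in [13]. We have $\hat v=\tau\hat u^{-1}$ and $\lambda_j(\hat u_i)\le\frac12\lambda_j(u_i)+\frac12$, and likewise for $\hat v$. Hence $\hat w\in\mathcal W_\tau$. The two components of $\hat w-w/2$ are equal, so

$$0\le Q(\hat w-w/2)=\tau r-\tfrac12[\hat w,w]+\tfrac14Q(w). \qquad □$$

Fix $\tau\in[1/r,1/4]$ and $\bar w=(\bar u,\bar v)\in\mathcal W_\tau$ with $\bar v=\tau\bar u^{-1}$. Put $F(w_i)=-e^T\ln u_i-e^T\ln v_i$. On $\Omega'=(\Omega+\bar w)/2$ define

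$$\omega_i=\frac{[\bar w_i,w_i]}\tau,\qquad \psi_i(w_i)=\omega_i\big(F(w_i)-F(\bar w_i)+3\ln\omega_i\big),$$

$$\Psi(w)=\sigma^{-1}e^Tu^q+e^Tv^p+\sum_i\psi_i(w_i).$$

Each block thus carries a logarithmic barrier whose weight is linear in $w$.

**Proposition 3.2** (a) *The function $\Psi$ is convex on $\Omega'$, and $0\le\Psi(w)\le2\Lambda r+6\Lambda[\bar w,w]/\tau$.*

(b) *Let $m\ge\sqrt r$ and*

$$\tau\ge614^2\,m^{1+4\delta}r^{-1-2\delta}. \tag{9}$$

*For every $w\in\Omega'$ there is a block diagonal $H\succ0$ such that $2|w'-w|_H^2\le\tau r+\frac12Q(w')$ for all $w'\in\Omega'$ with $D_\Psi(w',w)\le m$.*

**Proof** (a) The four relative spectral values of $w_i$ with respect to $\bar w_i$ are at least $1/2$ and have sum $2\omega_i$. Hence $\omega_i\ge1$ and

$$-2\ln(\omega_i/2)\le F(w_i)-F(\bar w_i)\le2\ln2 .$$

Hölder's inequality gives $\omega_i\le2r/\tau\le2r^2$. So $0\le\psi_i\le3\omega_i\ln(2\omega_i)\le6\Lambda\omega_i$, and the bounds on $\Psi$ follow.

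Let $\gamma_1,\dots,\gamma_4$ be the relative spectral values of $w_i'$ with respect to $w_i$, and let $\rho=\omega_i'/\omega_i$. By Proposition 2.1(c),

$$\frac{D_{\psi_i}(w_i',w_i)}{\omega_i}=\frac12\sum_j\Big(\rho\ln\frac\rho{\gamma_j}-\rho+\gamma_j\Big)+(\rho\ln\rho-\rho+1).$$

Apply $a\ln(a/a')-a+a'\ge(\sqrt a-\sqrt{a'})^2$ and then $\frac12s^2+\frac14t^2\ge\frac16(s+t)^2$. This gives

$$D_{\psi_i}(w_i',w_i)\ge\frac{\omega_i}6\sum_j(\sqrt{\gamma_j}-1)^2 . \tag{10}$$

In particular, $\psi_i$ is convex.

(b) Put $s_i=\omega_iv_i^{-1}$ and $S=L_{s^{1-\sigma}}$. We estimate $v'-v$ first. Let $v''=(v+v')/2$. Since $\frac{\gamma-1}2-\ln\frac{\gamma+1}2\le(\sqrt\gamma-1)^2$, inequality (10) gives $\omega_iD_0(v_i'',v_i)\le3D_{\psi_i}(w_i',w_i)$. By convexity, $D_2(v_i'',v_i)\le D_2(v_i',v_i)$. Lemma 2.1(c) now yields

$$\|v'-v\|_S^2=4\|v''-v\|_S^2\le24m. \tag{11}$$

To estimate $u'-u$, put $T_i=u_i^Tv_i/\tau$. Proposition 2.1(c) gives

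$$T_i\le2(u_i^T\bar u_i^{-1})(v_i^T\bar v_i^{-1})\le\omega_i^2,\qquad u_i\preceq2\tau T_iv_i^{-1}=\frac{2\tau T_i}{\omega_i}s_i .$$

By (10), $\gamma_j\le2+12m/\omega_i$. Consequently,

$$u_i,u_i'\preceq\tau(4\sqrt{T_i}+24m)s_i\preceq5\tau\Gamma s_i,\qquad \Gamma:=\max\{24m,\ \max_i\sqrt{T_i}\}.$$

Let $B=(5\tau\Gamma)^{(1-\sigma)/2}$ and $H=(BS)^{-1}$. This matrix does not depend on $w'$. Lemma 2.1(a) gives $\|u'-u\|^2_{S^{-1}}\le4B^2m$. With $\theta=\Gamma/(24m)\ge1$, we obtain from (11) and (9)

$$2|w'-w|_H^2\le56Bm\le614\,\theta^2m(\tau m)^{(1-\sigma)/2}\le\theta^2\tau r .$$

Case 1: $\theta=1$. The claim follows since $Q(w')\ge0$.

Case 2: $\theta>1$. Some block has $\omega_i\ge\sqrt{T_i}=\Gamma>24m$. In this block (10) gives $\gamma_j\ge1/4$ for all $j$. Hence $Q(w')\ge\tau T_i/16=36\theta^2\tau m^2\ge36\theta^2\tau r$, and the claim follows again. □

## 4 Approximate lower order penalty approach and convergence analysis

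The algorithm uses $\Phi$ until $k$ reaches $r^{1/3}$, and $\Psi$ afterwards. Its auxiliary convex problems do not involve $A$, and we assume that they are solved exactly.

**Algorithm 4.1**

*Step 0* Given $k\in[1,\sqrt r]$, put $k_1=\min\{k,r^{1/3}\}$ and $z=\mathcal N(0,r^{-\delta}I)$.

*Step 1* For $j=\lceil\log_2k_1\rceil,\dots,0$, put $m=2^jr/k_1$ and $\Theta=(\sigma m^{1+\delta}/r)\Phi$. Update $z$ by basic steps, with $H$ from Proposition 3.1, until $V(z)\le20m^{1+\delta}$.

*Step 2* If $k\le r^{1/3}$, return $z$. Otherwise put $\tau=1/4$, $\bar w=(e/2,e/2)$ and $\tau_*=614^2\varepsilon(r,k)$.

*Step 3* If $\tau<\tau_*$, return $z$. Otherwise replace $\bar v$ by $\tau\bar u^{-1}$, and put $m=(r/k)(\tau/\tau_*)^{1/3}$ and

$$\Theta(w)=\frac\tau{24\Lambda}\Psi\Big(\frac{w+\bar w}2\Big)+\frac18[\bar w,w]-\chi_\tau(w).$$

Starting from $z$, take basic steps, with $H$ from Proposition 3.2 at $(w+\bar w)/2$, until a point $z'$ with $V(z')\le4\tau r$ is reached.

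*Step 4* Find $\bar w'\in\mathcal W_\tau$ such that

$$\ell_{z'}(w)+[\bar w',w]\le5\tau r+\tfrac14[\bar w,w]\quad\text{for all }w\in\Omega. \tag{12}$$

Replace $z$, $\bar w$, $\tau$ by $(4z'+z)/5$, $4\bar w'/5$, $\tau/2$, and go to Step 3.

**Proposition 4.1** *Steps 0 and 1 use $O(k_1/\sigma)$ queries and end with $G(z)\le23(r/k_1)^{1+\delta}$.*

**Proof** On $\Omega$ we have $\|u\|^2\le2r^{1+2\delta}$ and $\|v\|^2\le r$. So (7) gives $G(z)\le\frac32r^{1+\delta}$ after Step 0.

In a stage of Step 1, $0\le\Theta\le3m^{1+\delta}$. The stage therefore ends with $G\le23m^{1+\delta}$, and it starts with $V\le G\le23(2m)^{1+\delta}\le66m^{1+\delta}$. By Proposition 3.1, Lemma 3.1 applies with $V_0=20m^{1+\delta}$ and $\kappa=\sigma m^{1+\delta}/r$. The stage takes at most $\lceil46r/(\sigma m)\rceil$ steps. Summing over $j$ completes the proof. □

**Proposition 4.2** *If $k>r^{1/3}$, then Steps 2–4 are well defined, use $O(k\Lambda)$ queries, and return $z$ with $G(z)\le96\tau_*r$.*

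**Proof** We show that on each entry to Step 3,

$$\bar w\in\mathcal W_\tau,\qquad \ell_z(w)+[\bar w,w]\le96\tau r\quad\text{for all }w\in\Omega. \tag{13}$$

This implies the error bound. It holds initially, because $G(z)\le23r$ by Proposition 4.1 and $[\bar w,w]\le r$. Decreasing $\bar v$ to $\tau\bar u^{-1}$ preserves it.

Consider a stage with $\tau\ge\tau_*$. Here $\varepsilon(r,k)=r^{2\delta}k^{-1-4\delta}\ge1/r$ and $1+4\delta\le3$. Hence $\tau\ge1/r$, $m\ge\sqrt r$, and (9) holds. Since $[\bar w,\bar w]=2\tau r$, Proposition 3.2(a) gives

$$\tfrac18[\bar w,w]\le\Theta(w)+\chi_\tau(w)\le\tfrac13\tau r+\tfrac14[\bar w,w]. \tag{14}$$

By (14) and Lemma 3.2, every $w'\in\Omega$ satisfies

$$4\tau r+Q(w')+\Theta(w')\ge2\tau r+\tfrac12Q(w')+\tfrac18[\bar w,w']\ge\tau r+\tfrac12Q\Big(\frac{w'+\bar w}2\Big).$$

Proposition 3.2(b) therefore gives (8) with $f(w)=\Psi((w+\bar w)/2)$ and $V_0=4\tau r$. We may take $\kappa=\tau/(24\Lambda)$. By (13) and (14), the stage starts with $V\le96\tau r$. It takes at most $\lceil2208\Lambda r/m\rceil$ steps. The numbers $r/m=k(\tau_*/\tau)^{1/3}$ sum to $O(k)$, and there are $O(\Lambda)$ stages. This proves the count.

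At the end of a stage, (14) gives $\ell_{z'}(w)+\chi_\tau(w)\le5\tau r+\frac14[\bar w,w]$ on $\Omega$. The minimax theorem supplies $\bar w'$ satisfying (12). Add $4/5$ of (12) to $1/5$ of (13) and use the convexity of $Q$ on $\mathcal M$:

$$\ell_{(4z'+z)/5}(w)+[\tfrac45\bar w',w]\le(4+\tfrac{96}5)\tau r\le96\,\frac\tau2\,r .$$

Finally, $\frac45\bar w'\in\mathcal W_{16\tau/25}\subset\mathcal W_{\tau/2}$. Thus (13) is preserved. □

**Theorem 4.1** *Let $\sigma\in[0,1]$ and $1\le k\le\sqrt r$. There is a Newton-type method that, for every monotone $A$ and every $b$, returns $x$ and $y=Ax-b$ with*

$$\mathcal E_\sigma(x,y)\le C\,\varepsilon(r,k).$$

*It solves at most $Ck\ln(2r)$ systems, and at most $Ck/\sigma$ systems if $k\le r^{1/3}$ and $\sigma>0$. All its matrices $H$ are block diagonal and positive definite. Under Assumption 1.1, the bound also applies to the quantities in Proposition 2.2.*

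**Proof** For $\sigma\ge1/\Lambda$, combine (5) with Propositions 4.1 and 4.2.

For $\sigma<\sigma':=1/\Lambda$, the two norms belonging to $\sigma$ are at most three times those belonging to $\sigma'$. Hence $\mathcal E_\sigma(x,y)\le9\,\mathcal E_{\sigma'}(x/3,y/3)$. Apply the method for $\sigma'$ to $(A,b/3)$, and note that (3) is nonincreasing in $\sigma$. □

**Remark 4.1** The proof uses only that $\mathcal M$ is affine, that $Q$ is convex on $\mathcal M$, and that one can find $(x,y)\in\mathcal M$ with $y-v=-H(x-u)$. It therefore also applies to the primal-dual affine set of a linear program.

## 5 Lower bounds and generalization to regression

### 5.1 Construction of a resisting oracle

A *least squares query* to an unknown subspace $L\subset\mathbb R^n$ is a pair $(W,\hat b)$, with $W$ symmetric positive definite. Its answer is the unique pair $(f_1,f_2)$ with

$$Wf_1+f_2=\hat b,\qquad f_1\in L,\quad f_2\in L^\perp .$$

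Equivalently, $f_1$ minimizes $\frac12f^TWf-\hat b^Tf$ over $L$.

A *state* consists of subspaces $E_1\perp E_2$ and vectors $a_1\perp E_2$ and $a_2\perp E_1$. The subspaces record the parts of $L$ and $L^\perp$ disclosed so far. The first lemma says that a query can be answered whenever both vectors can be moved far enough.

**Lemma 5.1** *Consider a state with $\dim E_1,\dim E_2\le j$ and $n\ge2j+3$, and a query $(W,\hat b)$. There is a subspace $Y$ of dimension at most $4j+6$ with the following property. Let $v_1,v_2\perp Y$, put $g=a_1^Ta_2$ and $g'=g+v_1^Tv_2$, and suppose that*

$$\|v_1\|_W\|v_2\|_{W^{-1}}\ge|g|+|g'| .$$

*Then $(a_1-v_1)^T(a_2-v_2)=g'$. Moreover, $E_1$ and $E_2$ can be enlarged by at most one dimension each so that $(E_1,E_2,a_1-v_1,a_2-v_2)$ is a state and $\hat b\in WE_1+E_2$.*

**Proof** Multiply the objects with index 1 by $W^{1/2}$. Multiply $\hat b$ and the objects with index 2 by $W^{-1/2}$. This reduces the query to $W=I$. In the new coordinates, let $Y_0=E_1+E_2+\operatorname{span}\{a_1,a_2,\hat b\}$. The choice $Y=W^{1/2}Y_0+W^{-1/2}Y_0$ makes both transformed moves orthogonal to $Y_0$. This gives the formula for $g'$.

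If $\hat b\in E_1+E_2$, no enlargement is needed. Otherwise let $d$ be the normalized component of $\hat b$ orthogonal to $E_1+E_2$. Put $Z=(E_1+E_2+\mathbb Rd)^\perp$, so that $\dim Z\ge2$. For $\nu=1,2$, let $\beta_\nu=a_\nu^Td$, let $U_\nu$ be the projection of $a_\nu$ onto $Z$, and put $U_\nu'=U_\nu-v_\nu$. Then

$$U_1^TU_2=g-\beta_1\beta_2,\qquad U_1'^TU_2'=g'-\beta_1\beta_2 .$$

Since $v_\nu\perp U_\nu$,

$$\|U_1'\|\|U_2'\|\ge\|U_1\|\|U_2\|+\|v_1\|\|v_2\|\ge|g-\beta_1\beta_2|+|g|+|g'|\ge|g'+\beta_1\beta_2| .$$

On the unit sphere of $Z$, the quadratic form $(\gamma^TU_1')(\gamma^TU_2')$ takes every value between its eigenvalues $\frac12(U_1'^TU_2'\pm\|U_1'\|\|U_2'\|)$. So it equals $-\beta_1\beta_2$ at some unit vector $\gamma\in Z$. The two equations

$$\beta_1\sin\theta-(\gamma^TU_1')\cos\theta=0,\qquad \beta_2\cos\theta+(\gamma^TU_2')\sin\theta=0$$

then have a common solution, because their determinant vanishes. Add $d\cos\theta+\gamma\sin\theta$ to $E_1$ and $d\sin\theta-\gamma\cos\theta$ to $E_2$. These vectors are orthogonal and their span contains $d$. The two equations give the remaining orthogonality conditions. □

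We want nearly sparse moves in $Y^\perp$. The next lemma is a form of the reweighting theorem in [8], and we include a proof.

**Lemma 5.2** *Let $I$ be a set of coordinates, let $\dim Y\le M$, and let $\alpha>0$. There are $J\subset I$ with $|I\setminus J|\le M/\alpha$ and a linear map $R:\mathbb R^J\to\mathbb R^I$ such that, for all $\zeta\in\mathbb R^J$,*

$$\zeta-R\zeta\perp Y,\qquad \|R\zeta\|^2\le\zeta^TR\zeta,\qquad \|R\zeta\|_\infty^2\le\alpha\,\zeta^TR\zeta .$$

*The $J\times J$ block of $R$ is symmetric positive semidefinite, with trace at most $M$ and diagonal entries at most $\alpha$.*

**Proof** Let the columns of $B\in\mathbb R^{I\times M}$ span the restrictions of the vectors of $Y$ to $I$. For $\eta>0$, minimize

$$\ln\det(\eta\,\mathrm{Id}+B^TDB)-\alpha\ln\det D$$

over diagonal matrices $D$ with entries in $(0,1]$. The minimum is attained, since the function tends to infinity when an entry tends to zero. At a minimizer put

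$$P=D^{1/2}B(\eta\,\mathrm{Id}+B^TDB)^{-1}B^TD^{1/2}.$$

Then $0\preceq P\preceq\mathrm{Id}$ and $\operatorname{tr}P\le M$. The optimality conditions give $P_{ii}\le\alpha$, with equality if $D_{ii}<1$.

Let $J=\{i\mid D_{ii}=1\}$ and $R\zeta=D^{1/2}P\zeta$. All claims except orthogonality follow. In addition,

$$\|B^T(\zeta-R\zeta)\|=\|\eta(\eta\,\mathrm{Id}+B^TDB)^{-1}B^TD^{1/2}\zeta\|\le\sqrt\eta\,\|\zeta\| .$$

Let $\eta\to0$ along a sequence on which $J$ is constant and $R$ converges. □

Let $\mathbb R^N\subset\mathbb R^n$ be a coordinate subspace. Write $\mathbf 1$ for its all-ones vector and $\mathbf 1_T$ for the indicator of a set $T$ of its coordinates.

**Proposition 5.1** *There is an absolute constant $c_0\in(0,1)$ with the following property. Let $k\ge1$ be an integer with $k^2\le c_0N$. For $\nu=1,2$ let $h_\nu>0$ and $100\le t_\nu\le c_0N/k$, and put*

$$s_\nu=h_\nu\sqrt{t_\nu},\qquad \xi_\nu=1100\,h_\nu kt_\nu/N,\qquad g=s_1s_2/4000 .$$

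*Let $a_1,a_2\in\mathbb R^n$ satisfy $a_1^Ta_2=g$. Any $k$ adaptive least squares queries can be answered so that all answers lie in $E_1\times E_2$, where $E_1\perp E_2$ and $\dim E_\nu\le k$. Moreover, there are $u_1,u_2\in\mathbb R^N$ and disjoint sets $T_1,T_2$ with*

$$a_1-u_1\perp E_2,\qquad a_2-u_2\perp E_1,\qquad \mathbf 1^Tu_\nu=0,$$

$$|T_\nu|\le200kt_\nu,\qquad \|u_\nu-h_\nu\mathbf 1_{T_\nu}\|_\infty\le\xi_\nu . \tag{15}$$

**Proof** Put $M=7k$, $\alpha=4M/N$ and $\pi_\nu=t_\nu/N$. We take $c_0$ small enough for the inequalities used below. Start with $E_\nu=\{0\}$, $T_\nu=\emptyset$ and $u_\nu=\rho_\nu=0$. The vectors $\rho_\nu$ will collect corrections. After $j$ queries, $(E_1,E_2,a_1-u_1,a_2-u_2)$ will be a state with

$$|T_\nu|\le200jt_\nu,\qquad -jh_\nu\pi_\nu\mathbf 1\le u_\nu-h_\nu\mathbf 1_{T_\nu}+\rho_\nu\le0, \tag{16}$$

$$\|\rho_\nu\|^2\le1800jMs_\nu^2/N,\qquad \|\rho_\nu\|_\infty\le149Ms_\nu/N, \tag{17}$$

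$$|(a_1-u_1)^T(a_2-u_2)|\le g+600jMs_1s_2/N\le2g. \tag{18}$$

For $j=k$, (16) and (17) imply (15). Let $j<k$, and let $(W,\hat b)$ be the next query.

*Choice of coordinates.* Let $I$ consist of the coordinates of $\mathbb R^N$ outside $T_1\cup T_2$ at which $|\rho_\nu|\le120Ms_\nu/N$ for both $\nu$. By (17), each of the last two conditions excludes at most $N/8$ coordinates. Also $|T_1\cup T_2|\le N/4$. Hence $|I|\ge N/2$.

Take $Y$ from Lemma 5.1 and enlarge it by $\mathbf 1$, so that $\dim Y\le M$. Lemma 5.2 gives $J$ and $R$, with $|J|\ge N/4$. For $i\in J$ let $d_i=\mathbf 1_{\{i\}}-R\mathbf 1_{\{i\}}$. Then $\|d_i\|\ge1-\sqrt\alpha\ge1/2$, so

$$\|d_i\|_W\|d_i\|_{W^{-1}}\ge1/4 .$$

Order $J$ by $\|d_i\|_W$. Let $J_1$ contain the $\lceil N/10\rceil$ indices with the largest values, and $J_2$ the same number with the smallest. These sets are disjoint. There are $\kappa_1,\kappa_2$ with $\kappa_1\kappa_2=1/4$ such that $\|d_i\|_{(\nu)}\ge\kappa_\nu$ on $J_\nu$, where $\|\cdot\|_{(1)}=\|\cdot\|_W$ and $\|\cdot\|_{(2)}=\|\cdot\|_{W^{-1}}$.

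*Choice of moves.* Form $T_\nu'$ by selecting each index of $J_\nu$ independently with probability $\pi_\nu$. Put $\zeta_\nu=\mathbf 1_{T_\nu'}-\pi_\nu\mathbf 1_{J_\nu}$. We claim that, with probability at least $1/40$,

$$\|\zeta_\nu-R\zeta_\nu\|_{(\nu)}^2\ge\kappa_\nu^2t_\nu/160. \tag{19}$$

Consider the difference of two independent copies of $\zeta_\nu$. Its support size is binomial with mean at least $t_\nu/10\ge10$. By Chebyshev's inequality, the size is at least $t_\nu/20$ with probability at least $3/5$. Given the support, the signs are independent and uniform. The variable $X=\|\sum\pm d_i\|^2_{(\nu)}$ then has $\mathbb EX=\sum\|d_i\|^2_{(\nu)}$ and $\mathbb EX^2\le3(\mathbb EX)^2$. By the Paley–Zygmund inequality, $X\ge\mathbb EX/2$ with probability at least $1/12$. Thus $X\ge\kappa_\nu^2t_\nu/40$ with probability at least $1/20$. On this event one of the two copies satisfies (19), which proves the claim.

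By Markov's inequality and $\|R\|\le1$, each of the inequalities

$$|T_\nu'|\le200t_\nu,\qquad \zeta_\nu^TR\zeta_\nu\le200\pi_\nu M,\qquad (\rho_\nu^TR\zeta_\nu)^2\le200\pi_\nu\|\rho_\nu\|^2 \tag{20}$$

fails with probability at most $1/200$. Fix an outcome satisfying (19) and (20). Put $v_\nu=h_\nu(\zeta_\nu-R\zeta_\nu)\in Y^\perp$. Add $v_\nu$ to $u_\nu$, add $h_\nu R\zeta_\nu$ to $\rho_\nu$, and add $T_\nu'$ to $T_\nu$.

*Verification.* Condition (16) is preserved by construction. With $\theta^2=200s_\nu^2/N$, the old vector $\rho_\nu$ has norm at most $3\theta M$. By (20), its squared norm increases by at most

$$2\theta\cdot3\theta M+\theta^2M\le1800Ms_\nu^2/N .$$

Its entries change only on $I$, and by at most $h_\nu\sqrt{200\alpha\pi_\nu M}\le29Ms_\nu/N$. This preserves (17).

Since $\zeta_1^T\zeta_2=0$, (20) and the Cauchy–Schwarz inequality give $|v_1^Tv_2|\le600Ms_1s_2/N$. This preserves (18). Finally, (19) gives $\|v_1\|_W\|v_2\|_{W^{-1}}\ge s_1s_2/640\ge4g$. Lemma 5.1 therefore answers the query and produces the next state. □

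We record a consequence of (15). The vectors $w_\nu=\xi_\nu\mathbf 1+u_\nu$ satisfy, for every $s\in[1,\infty]$,

$$0\le w_\nu\le h_\nu\mathbf 1_{T_\nu}+2\xi_\nu\mathbf 1,\qquad \mathbf 1^Tw_\nu=N\xi_\nu,\qquad \|u_\nu\|_s,\ \|w_\nu\|_s\le2400\,h_\nu(kt_\nu)^{1/s}. \tag{21}$$

### 5.2 Lower bound for the SOCLCP

**Theorem 5.1** *There is an absolute constant $c>0$ such that the following holds for all block sizes, all $\sigma\in[0,1]$ and all integers $1\le k\le c\sqrt r$. For every Newton-type method making at most $k$ queries, there are a positive definite matrix $A$, not necessarily symmetric, and a vector $b$ such that Assumption 1.1 holds and the output $x$ satisfies*

$$(x-x^*)^TA(x-x^*)\ge c\,\varepsilon(r,k).$$

**Proof** We add two queries below and write $k$ for $k+2$, which affects only the constants. Put $N=r-1$. Let $\mathbb R^N$ be spanned by the identities of the first $N$ blocks, and let $e_0$ be the identity of the last block. On $\mathbb R^N$, the cone order and the spectral norms are the usual ones.

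For a small absolute constant $c_1\le c_0$, take

$$t_1=100,\quad t_2=c_1\min\Big\{\frac Nk,\frac{N^2}{k^4}\Big\},\quad h_1=\frac{(kt_1)^{-1/q}}{4800},\quad h_2=\frac{(kt_2)^{-1/p}}{4800},\quad a_\nu=\frac{s_\nu e_0}{\sqrt{4000}} .$$

Once $c_1$ is fixed, Proposition 5.1 applies if $c$ is small enough. Moreover, $g$ is a constant multiple of $k^{-1}(t_2/100)^\delta$, so $g=\Omega(\varepsilon(r,k))$. Put

$$x^0=a_1+\xi_1\mathbf 1,\qquad y^0=a_2+\xi_2\mathbf 1,\qquad X_\nu=6600s_\nu\sqrt k,\qquad \eta_\nu=\frac g{8X_\nu^2}.$$

*Answering the queries.* The final matrix will satisfy

$$A(f_1+\eta_2f_2)=\eta_1f_1+f_2\quad\text{for all }f_1\in E_1,\ f_2\in E_2. \tag{22}$$

For $d=f_1+\eta_2f_2$, the system $(A+H)d=\hat b$ becomes

$$(\eta_1I+H)f_1+(I+\eta_2H)f_2=\hat b .$$

This is a least squares query with weight $(I+\eta_2H)^{-1}(\eta_1I+H)\succ0$. A product $Ad$ is obtained from the least squares query $(I/\eta_2,\,d/\eta_2)$.

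We answer all queries by Proposition 5.1. First we query $Ax^0$ and give the method $b=Ax^0-y^0$. When it returns $x$, we query $A(x-x^0)$.

*Choosing the solution.* Take $w_1,w_2$ from (21), and let $\theta$ be a vertex of the nonempty polytope

$$\{\theta\in[-1,1]^N\mid\theta\circ w_1\perp E_2,\ \theta\circ w_2\perp E_1\}.$$

At most $2k$ entries of $\theta$ differ from $\pm1$. At all other entries, the nonnegative vectors $(\mathbf 1+\theta)\circ w_1$ and $(\mathbf 1-\theta)\circ w_2$ are complementary. At an exceptional index $i$, set the entry of the first vector to zero if $i\notin T_1$. Otherwise $i\notin T_2$, and we set the entry of the second vector to zero.

Call the results $x^*,y^*$ and the removed parts $o_1,o_2$. Then $x^*,y^*\in\mathcal K$ and $x^{*T}y^*=0$. By (21),

$$\|x^*\|_q\le1,\qquad \|y^*\|_p\le1,\qquad \|o_\nu\|\le4\xi_\nu\sqrt{2k}.$$

The differences $\Delta_1=x^0-x^*$ and $\Delta_2=y^0-y^*$ satisfy

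$$\Delta_1-o_1\perp E_2,\qquad \Delta_2-o_2\perp E_1,\qquad \|\Delta_\nu\|\le X_\nu,\qquad \Delta_1^T\Delta_2\ge g-4N\xi_1\xi_2 .$$

For $f_\nu\in E_\nu$, completing squares gives

$$\begin{aligned}
&(\Delta_1+f_1+\eta_2f_2)^T(\Delta_2+\eta_1f_1+f_2)\\
&\quad=\Delta_1^T\Delta_2+f_1^T(\eta_1\Delta_1+o_2)+f_2^T(\eta_2\Delta_2+o_1)+\eta_1\|f_1\|^2+\eta_2\|f_2\|^2\\
&\quad\ge g-4N\xi_1\xi_2-\frac g8-\frac4g\big(X_1^2\|o_2\|^2+X_2^2\|o_1\|^2\big)\ \ge\ \frac g2 .
\end{aligned} \tag{23}$$

For the last inequality, each of $N\xi_1\xi_2$, $X_1\|o_2\|$ and $X_2\|o_1\|$ is at most $Cgk^2\sqrt{t_1t_2}/N\le10C\sqrt{c_1}\,g$. This determines $c_1$.

*Completing the matrix.* Consider the span of $(\Delta_1,\Delta_2)$ and all pairs $(f_1+\eta_2f_2,\ \eta_1f_1+f_2)$. By (23) and $E_1\perp E_2$, the form $Q$ is positive definite on this span. The span is therefore the graph of a linear map on a subspace of $\mathbb R^n$. Let $\Pi$ be the orthogonal projector onto that subspace, and extend the map to $A_0=A_0\Pi$. Define

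$$A=A_0-A_0^T(I-\Pi)+(I-\Pi).$$

Then $d^TAd=(\Pi d)^TA_0(\Pi d)+\|d-\Pi d\|^2$, so $A$ is positive definite. It satisfies (22), so it produces all the answers given. Also $A\Delta_1=\Delta_2$, which means $Ax^*-b=y^*$.

The last query gave $x-x^0=f_1+\eta_2f_2$ for some $f_\nu\in E_\nu$. Hence (23) yields $(x-x^*)^TA(x-x^*)\ge g/2$. □

### 5.3 Generalization to $\ell_p$ regression

In this subsection $p\in[1,\infty]$ is arbitrary, $p'$ is its conjugate exponent, and $\delta=|1/2-1/p|$. Consider

$$\mathrm{OPT}=\min\{\|x\|_p\mid x\in a+L\},$$

a conic program over one $p$-order cone. The vector $a\in\mathbb R^n$ is given. The subspace $L$ is accessed only by least squares queries, and the output must lie in $a+L$. For finite $p$ we have $\delta/(1+\delta)=|p-2|/(2p+|p-2|)$, the exponent of [1].

**Theorem 5.2** *There are absolute constants $c,C>0$ for which the following hold.*

(a) *If $1\le k\le c\,n^{\delta/(1+\delta)}$, no deterministic method with $k$ queries guarantees $\|x\|_p\le2\,\mathrm{OPT}$.*

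(b) *Let $p=\infty$ and $n^{-1/2}\le\epsilon\le1$. If $1\le k\le c(n/\epsilon)^{1/3}$, no deterministic method with $k$ queries guarantees $\|x\|_\infty\le(1+\epsilon)\mathrm{OPT}$.*

(c) *Let $p=\infty$ and $Cn^{-1/2}\le\epsilon\le1/2$. A deterministic method guarantees $\|x\|_\infty\le(1+\epsilon)\mathrm{OPT}$ with*

$$O\big((n/\epsilon)^{1/3}\log n+n^{1/3}\log^2n\big)$$

*queries, all with diagonal weights.*

**Proof** For (a) and (b), append the query $(I,x-a)$ after the method returns $x$, and write $k$ for $k+1$. Answer by Proposition 5.1 and set $L=E_2^\perp$. This agrees with all answers. Since $x-a\in E_1+E_2$, a feasible output lies in $a+E_1$. The parameters below are admissible when $c$ is small.

(a) Let $N=n-1$, and let $e_0$ be the remaining coordinate vector. Take $(t_1,t_2)=(c_0N/k,100)$ if $p\ge2$, and the reverse order otherwise. Put

$$h_1=(kt_1)^{-1/p},\qquad h_2=(kt_2)^{-1/p'},\qquad a=a_1=ge_0,\qquad a_2=e_0 .$$

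Then $u_1\in a+L$, so $\mathrm{OPT}\le2400$ by (21). Every $x\in a+E_1$ has $x^T(e_0-u_2)=g$, so $\|x\|_p\ge g/2401$. Finally,

$$g=\frac1{4000k}\Big(\frac{c_0N}{100k}\Big)^\delta,$$

which exceeds $4800\cdot2401$ when $c$ is small.

(b) Let $N=n$, $t_1=c_1\min\{N/k,N^2/k^4\}$, $t_2=100$ and $h_1=1$. Choose $h_2$ so that $N\xi_2=1$. Then $g$ is a constant multiple of $\sqrt{t_1}/k$. A small absolute $c_1$ ensures $\xi_1\le\min\{1,g\}/2$. Take

$$a_1=-g\mathbf 1,\qquad a_2=-\xi_2\mathbf 1,\qquad a=(1-\xi_1+g)\mathbf 1 .$$

The point $a+a_1-u_1=\mathbf 1-w_1$ is feasible, and $0\le w_1\le2\cdot\mathbf 1$. Hence $\mathrm{OPT}\le1$.

The vector $w_2=u_2-a_2$ is nonnegative, has sum one, and is orthogonal to $E_1$. So every $x\in a+E_1$ has $\|x\|_\infty\ge w_2^Tx\ge1+g/2$. Since $g=\Omega(\min\{\sqrt{n/k^3},\,n/k^3\})$, we have $g/2>\epsilon$ when $c$ is small.

(c) Write the regression variable as $\xi\in a+L$. We minimize $t$ subject to $y=(t\mathbf 1-\xi,\ t\mathbf 1+\xi)\ge0$. With $\tilde L=\{(t\mathbf 1-f,\ t\mathbf 1+f)\mid t\in\mathbb R,\ f\in L\}$, the primal-dual affine set is

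$$\mathcal M=\Big(\frac{(\mathbf 1,\mathbf 1)}{2n}+\tilde L^\perp\Big)\times\big((-a,a)+\tilde L\big).$$

For diagonal $H$, a Newton point is a diagonally weighted least squares solution over $\tilde L$. For fixed $t$ this is a diagonal query to $L$, with an answer affine in $t$. So each Newton point costs two queries.

Suppose first that $\mathrm{OPT}\le1$. An optimal primal-dual pair has $x^*,y^*\ge0$, $x^{*T}y^*=0$ and $\|y^*\|_\infty\le2$. For $(x,y)\in\mathcal M$, the relation $(x-x^*)^T(y-y^*)=0$ gives

$$t-\mathrm{OPT}=y^Tx^*=x^Ty-x^Ty^*\le x^Ty+2\|[x]_-\|_1 .$$

Hence $\|\xi\|_\infty\le t+\|[y]_-\|_\infty\le\mathrm{OPT}+\mathcal E_0(x,y)$.

Apply Theorem 4.1 and Remark 4.1 with $\sigma=0$ and $r=2n$. For $k\ge r^{1/3}$ we have $\varepsilon(r,k)=r/k^3$. By scaling, any known bound $U\ge\mathrm{OPT}$ and any $\epsilon'\in[C'n^{-1/2},1]$ yield $\|\xi\|_\infty\le\mathrm{OPT}+\epsilon'U$ with $O((n/\epsilon')^{1/3}\log n)$ queries.

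The ordinary least squares solution provides $U\le\sqrt n\,\mathrm{OPT}$, and we stop if $U=0$. After $O(\log n)$ rounds with $\epsilon'=1/4$, each replacing $U$ by $\|\xi\|_\infty$, we have $U\le2\,\mathrm{OPT}$. One more round with $\epsilon'=\epsilon/2$ completes the proof. □

## 6 Conclusions

For monotone SOCLCPs satisfying Assumption 1.1, formula (3) gives the best worst-case accuracy of Newton-type methods throughout the range $k\le c\sqrt r$. The bounds match up to constants for fixed $\sigma>0$ and $k\le r^{1/3}$. Elsewhere in this range they match up to a factor $O(\log r)$ in the number of systems. Within this model, no smoothing function or parameter rule for (2) can improve on Algorithm 4.1 by more than these factors. The same arguments establish the optimal exponents for deterministic least squares methods in $\ell_p$ regression, and the optimal dependence on $\epsilon$ for $p=\infty$ and $\epsilon\ge Cn^{-1/2}$, up to logarithms.

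We have counted linear systems only, and we make no claim about arithmetic cost or numerical performance. The lower bounds do not cover randomized methods, and Theorem 5.1 does not cover queries with $A^T$ or with nonsymmetric $H$. These extensions and the remaining logarithmic factors are left open.

## References

1. Adil, D., Kyng, R., Peng, R., Sachdeva, S.: Iterative refinement for $\ell_p$-norm regression. In: Proceedings of SODA (2019)
2. Beck, J., Fiala, T.: "Integer-making" theorems. Discrete Appl. Math. **3**, 1–8 (1981)
3. Bubeck, S., Cohen, M.B., Lee, Y.T., Li, Y.: An homotopy method for $\ell_p$ regression provably beyond self-concordance and in input-sparsity time. In: Proceedings of STOC (2018). arXiv:1711.01328
4. Carmon, Y., Jambulapati, A., Jiang, Q., Jin, Y., Lee, Y.T., Sidford, A., Tian, K.: Acceleration with a ball optimization oracle. In: Advances in Neural Information Processing Systems 33 (2020)
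5. Chen, J.-S.: SOC Functions and Their Applications. Springer, Singapore (2019)
6. Chin, H.H., Mądry, A., Miller, G.L., Peng, R.: Runtime guarantees for regression problems. In: Proceedings of ITCS (2013)
7. Christiano, P., Kelner, J.A., Mądry, A., Spielman, D.A., Teng, S.-H.: Electrical flows, Laplacian systems, and faster approximation of maximum flow in undirected graphs. In: Proceedings of STOC (2011)
8. Cohen, M.B., Lee, Y.T., Musco, C., Musco, C., Peng, R., Sidford, A.: Uniform sampling for matrix approximation. In: Proceedings of ITCS (2015)
9. Dai, Y.-H., Diao, R., Liu, X.-W., Zhang, R.-J.: Polynomial iteration complexity of a path-following smoothing Newton method for symmetric cone programming. arXiv:2604.04376 (2026)
10. Ene, A., Vladu, A.: Improved convergence for $\ell_1$ and $\ell_\infty$ regression via iteratively reweighted least squares. In: Proceedings of ICML (2019)
11. Faraut, J., Korányi, A.: Analysis on Symmetric Cones. Oxford University Press, New York (1994)
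12. Faybusovich, L.: Euclidean Jordan algebras and interior-point algorithms. Positivity **1**, 331–357 (1997)
13. Hao, Z., Nguyen, C.T., Chen, J.-S.: An approximate lower order penalty approach for solving second-order cone linear complementarity problems. J. Glob. Optim. **83**, 671–697 (2022)
14. Hao, Z., Wan, Z., Chi, X.: A power penalty method for second-order cone linear complementarity problems. Oper. Res. Lett. **43**, 137–142 (2015)
15. He, B., Yuan, X.: On the $O(1/n)$ convergence rate of the Douglas–Rachford alternating direction method. SIAM J. Numer. Anal. **50**, 700–709 (2012)
16. Jambulapati, A., Liu, Y.P., Sidford, A.: Improved iteration complexities for overconstrained $p$-norm regression. In: Proceedings of STOC (2022)
17. Mądry, A.: Navigating central path with electrical flows: from flows to matchings, and back. In: Proceedings of FOCS (2013)
18. Nemirovsky, A.S., Yudin, D.B.: Problem Complexity and Method Efficiency in Optimization. Wiley, New York (1983)
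19. Nesterov, Y.: Smooth minimization of non-smooth functions. Math. Program. **103**, 127–152 (2005)
20. Wang, S., Yang, X.-Q.: A power penalty method for linear complementarity problems. Oper. Res. Lett. **36**, 211–214 (2008)
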